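\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nopt}{N_{\mathrm{opt}}}

\begin{document}

\title{A statistical-computational gap in precision-guaranteed quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum state tomography is a linear estimation problem over a convex set, and its standard estimators run in time polynomial in the dimension $d$.
We show that such estimators cannot in general come close to the optimal precision, assuming the hardness of tensor principal component analysis.
We construct informationally complete measurements for which $N$ copies determine every state with vanishing error, while every polynomial-time estimator makes a constant error even with $d^{1/25}N$ copies.
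No rank or other structure is promised for the state.
We also prove that it is NP-hard, under randomized reductions, to approximate within a factor $d^{2-\epsilon}$ the number of copies that a given measurement requires.
Finally, we show that at trace distance $\delta$ the best linear inversion needs at most $(1+d\delta^{2})^{2}$ times the optimal number of copies, up to logarithms, and that this factor is sharp for its guarantee.
Hence the exponent $2$ is optimal.
The gap comes from matrix positivity and is absent in the corresponding classical problem.
\end{abstract}
\maketitle

\section{Introduction}

The precision that an experiment can claim depends on the apparatus and also on the analysis of its data.
When each trial is expensive, one wants an analysis that extracts all the precision the data contain, and a way of knowing in advance how many trials will be enough.

Quantum state tomography is a natural place to ask for both.
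Sugiyama, Turner, and Murao \cite{STM} gave a finite-sample confidence level for any informationally complete measurement, using linear inversion followed by a projection onto the state space.
They asked how close this level is to the optimal one.
They expected that the projection would often have no effect on the worst case, and they suggested that the optimal value might be very hard to compute.
Behind these remarks is a general question: for a given measurement, can optimal precision be reached, or at least predicted, in time polynomial in the dimension?

Several lines of work bear on this question.
Efficient estimators are nearly optimal for particular measurements, such as the uniform one \cite{GKKT,Haah} and the Pauli bases \cite{ADLY}, but these results use the symmetry of the measurement.
General confidence regions are known \cite{BK,CR}, but without guarantees of both efficiency and optimal size.
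Positivity can improve precision greatly for states of low rank \cite{Gross,Kalev}, which leaves open its value in the worst case over all states.
On the computational side, the closest result is that of Suess, Rudnicki, Maciel, and Gross \cite{Suess}.
They proved that it is NP-hard to decide whether a confidence ellipsoid lies inside the state space.
This concerns exact optimality, and they left open whether almost optimal procedures can be efficient.
Meiburg \cite{Meiburg} proved hardness of likelihood computations for worst-case data when the state is required to be pure, which makes the problem nonconvex.
Chen, Gong, Haferkamp, and Quek \cite{CGHQ} gave evidence for statistical-computational gaps in several structured quantum learning tasks.
One of their examples encodes tensor principal component analysis (PCA) into agnostic learning of product states, where the time allowed is polynomial in the number of qubits.

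Here we answer the general question in the negative.
We give measurements for which every efficient analysis wastes a factor polynomial in $d$, and thus exponential in the number of qubits, unless tensor PCA is easy.
We show that predicting the optimal number of copies is NP-hard even within a factor $d^{2-\epsilon}$.
We then determine, at every precision, how far the guarantee of linear inversion can be from the optimum.
To our knowledge, no statistical-computational gap was previously known for tomography of arbitrary states with $\mathrm{poly}(d)$ time available.

\section{Preliminaries}

We write $\|\cdot\|_{1}$, $\|\cdot\|_{2}$, $\|\cdot\|_{\infty}$ for the trace, Hilbert-Schmidt, and operator norms, and $|\cdot|$, $|\cdot|_{1}$ for the Euclidean and $\ell_{1}$ norms of a vector.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.
The loss function is the trace distance $\Delta(\rho',\rho)=\|\rho'-\rho\|_{1}/2$.

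A known positive operator-valued measure (POVM) $\Pi=\{\Pi_{y}\}$ on $\mathbb{C}^{d}$, $d\ge2$, is performed on each of $N$ copies of an unknown state $\rho$.
A random choice among several settings is regarded as one POVM.
We assume that $\Pi$ is informationally complete (IC), that is, its elements span the Hermitian matrices.
The confidence level of an estimator $\hat\rho$ at the error threshold $\delta$ is
\begin{equation}
CL:=\inf_{\rho}\mathbb{P}\left[\Delta(\hat\rho,\rho)\le\delta\right],
\end{equation}
where the infimum is over all states.
Let $\Nopt(\Pi,\delta)$ be the least $N$ for which some estimator has $CL\ge2/3$.
We call an estimator or a test \emph{efficient} if it is computed by circuits of size $\mathrm{poly}(d)$.
The circuits may depend on $\Pi$ in any way.

Our benchmark is the best linear inversion.
A dual frame is a family of Hermitian matrices $D_{y}$ with $\sum_{y}\Tr[\Pi_{y}X]D_{y}=X$ for all Hermitian $X$.
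For a state $\tau>0$, the Bures norm is given in an eigenbasis of $\tau$ by
\begin{equation}
\|X\|_{\tau}^{2}:=\sum_{i,j}\frac{2|X_{ij}|^{2}}{\tau_{i}+\tau_{j}}
=\max_{H=H^{\dagger}}\left\{2\Tr[HX]-\Tr[\tau H^{2}]\right\}\ \ge\ \|X\|_{1}^{2}. \label{eq:bures}
\end{equation}
The inequality follows by taking $H=\|X\|_{1}\operatorname{sgn}X$.
Define
\begin{equation}
\kappa(\Pi):=\inf_{\tau,D}\ \max_{\rho}\ \sum_{y}\Tr[\Pi_{y}\rho]\,\|D_{y}\|_{\tau}^{2}. \label{eq:kappa}
\end{equation}
The function $\|X\|_{\tau}^{2}$ is jointly convex in $(X,\tau)$, and a Schur complement turns Eq.~(\ref{eq:kappa}) into a semidefinite program.
Optimized dual frames \cite{Scott} and linear estimators designed by semidefinite programming \cite{JN} are established tools.

Our first theorem uses the conjectured hardness of order-four tensor PCA \cite{RM}, in the following form.
Real numbers are given to polynomially many bits.

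\begin{hypothesis}[Tensor PCA]\label{hyp}
Let $v$ be uniform in $\{\pm m^{-1/2}\}^{m}$, and let $Z$ have $m^{4}$ independent standard normal entries.
For every fixed $\epsilon>0$, circuits of size $\mathrm{poly}(m)$ distinguish $m^{1-\epsilon}v^{\otimes4}+Z$ from $Z$ only with advantage $o(1)$.
\end{hypothesis}

This threshold is supported by sum-of-squares and low-degree lower bounds \cite{HKP,KWB}, and by reductions from variants of hypergraph planted clique \cite{BB} and noisy XOR \cite{BH}.

\section{Results}

The main theorem says that the data can determine the state long before any efficient procedure can use them.

\begin{theorem}[Optimal precision cannot be reached efficiently]\label{thm:gap}
For infinitely many $d$ there are an IC POVM on $\mathbb{C}^{d}$, with $O(d^{2})$ outcomes and a rational description of polynomial length, and an integer $N_{d}\le\mathrm{poly}(d)$, with the following properties.
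\begin{enumerate}
\item[(i)] With $N_{d}$ copies, some estimator has $CL\ge1-\exp(-d^{c})$ at the threshold $d^{-c}$.
\item[(ii)] Under Hypothesis \ref{hyp}, with at most $d^{1/25}N_{d}$ copies, every efficient estimator has $CL=o(1)$ at the threshold $1/5$.
\item[(iii)] There are a target state $\rho_{*}$ and a distribution on states at distance at least $1/4$ from it such that, under Hypothesis \ref{hyp}, no efficient test on $d^{1/25}N_{d}$ outcomes distinguishes $\rho_{*}$ from a state drawn from this distribution with nonvanishing advantage.
\end{enumerate}
\end{theorem}

The next theorem concerns the prediction of the optimal precision, and it needs no average-case hypothesis.

\begin{theorem}[Optimal precision cannot be predicted efficiently]\label{thm:np}
There is an absolute constant $\delta_{0}>0$ such that the following holds for all fixed $\delta\in(0,\delta_{0}]$ and $\epsilon\in(0,1)$.
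Given a rational IC POVM $\Pi$ with $O(d^{2})$ outcomes and an integer $N$, it is NP-hard under randomized reductions to distinguish
\begin{equation}
\Nopt(\Pi,\delta)\le N\qquad\text{from}\qquad\Nopt(\Pi,\delta_{0})>d^{2-\epsilon}N .
\end{equation}
\end{theorem}

The last theorem is unconditional and limits how large these effects can be.

\begin{theorem}[Largest possible gain from positivity]\label{thm:gain}
Let $0<\delta\le1/6$.
\begin{enumerate}
\item[(i)] For every IC POVM,
\begin{equation}
\frac{c\,\kappa}{\delta^{2}\,(1+d\delta^{2})^{2}\log^{13}(2d)}\ \le\ \Nopt(\Pi,\delta)\ \le\ \left\lceil\frac{4\kappa}{\delta^{2}}\right\rceil . \label{eq:sandwich}
\end{equation}
The upper bound is achieved in time polynomial in $N$ and the description length of $\Pi$.
\item[(ii)] For every $d$ and $\delta$, some IC POVM has $\Nopt\le C\kappa\log(2d)/[\delta^{2}(1+d\delta^{2})^{2}]$.
\item[(iii)] In the classical problem, where all matrices in the definitions are diagonal, $\Nopt\ge c\kappa/[\delta^{2}\log^{3}(2d)]$ whenever $\delta\le c/\log^{2}(2d)$.
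\end{enumerate}
\end{theorem}

We outline the arguments, which are given in full in the Appendix.
All our measurements determine the state very precisely except along a subspace $\{\Gamma(h)\}$, where they are weak.
What remains is to estimate $h$ subject to a matrix inequality $\omega+\Gamma(h)\ge0$.
It is easy to hide a hard problem in one such slice of the state space.
The difficulty is that $\omega$ depends on the unknown state, so that \emph{every} parallel slice must be statistically easy.

For Theorem \ref{thm:gap}, $h$ is a symmetric tensor of order four.
We place random contractions of $h$ off the diagonal and its partial trace on the diagonal.
Most tensors $v^{\otimes4}$ then supply their own positivity, and they all fit in one slice.
On the other hand, for every $\omega$, positivity confines $h$ to a known subspace of low dimension, plus a ball in the trace norm, plus a small remainder.
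With the symmetry of $h$, this reduces the statistical cost to about $m^{12/7}$, whereas tensor PCA is hard up to about $m^{2}$.

For Theorem \ref{thm:np}, we use rectangular off-diagonal blocks.
They have small trace norm but need much diagonal weight, so they impose constraints on $h$ while contributing little to the error.
The optimal error is then governed by a ratio of two $\ell_{1}$ norms, over a range of $N$ of width nearly $d^{2}$.
For Theorem \ref{thm:gain}, we split the noise of the best linear inversion into a part that fits inside the state space and a part of dimension about $\delta^{2}d^{2}$.
About $\delta^{-2}$ directions of the second part also fit.

\section{Analysis}

Theorem \ref{thm:gap} applies to every efficient implementation of maximum likelihood, constrained least squares, Bayesian averaging, or the estimator of Ref.~\cite{STM}.
Unlimited computation spent on the measurement before the experiment does not help.
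Part (iii) extends the obstruction from estimation to preparation.
An efficient analyst who has prepared $\rho_{*}$ perfectly cannot soundly certify an error below $1/4$, although by part (i) a small fraction of the data would certify an error of $2d^{-c}$.

The infidelity satisfies $\Delta^{2}\le\Delta^{\mathrm{IF}}\le2\Delta$ \cite{FvdG}.
Theorems \ref{thm:gap} and \ref{thm:np} therefore hold for it too, with adjusted thresholds.
Padding the constructions with a zero block makes $d$ a power of two.

Theorem \ref{thm:gain} tells us when the expectation of Ref.~\cite{STM} about positivity is correct.
For $\delta\lesssim d^{-1/2}$, optimized linear inversion is optimal up to logarithms.
For larger $\delta$, positivity can improve on its guarantee by a factor $(d\delta^{2})^{2}$ and no more, again up to logarithms.
In particular $\kappa/\delta^{2}$ approximates $\Nopt$ within $d^{2}\,\mathrm{polylog}\,d$, so the exponent in Theorem \ref{thm:np} cannot be increased.
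By part (iii), a probability distribution observed through a known classical channel cannot behave as in Theorem \ref{thm:gap}(i) and (ii).

Two limitations should be stated.
Our measurements are designed for the proofs and contain settings of very low visibility, so the results imply no gap for Pauli measurements.
Also, the exponent $1/25$ is not optimized.
Under Hypothesis \ref{hyp} the largest possible exponent lies between $1/25$ and $2$, and we do not know its value.

\section{Summary}

We studied whether the optimal confidence level of a given tomographic measurement is accessible in polynomial time.
Under standard complexity assumptions it can be neither reached nor predicted, even with a polynomial loss in the number of copies.
For prediction we found the exact exponent of that loss.
Thus the trade-off between optimality and ease of calculation suggested in Ref.~\cite{STM} is unavoidable for any method that covers all measurements.

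\appendix
\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

Appendix A builds a measurement from a linear family of matrices and gives two general statistical bounds.
Appendices B, C, and D prove Theorems \ref{thm:gap}, \ref{thm:np}, and \ref{thm:gain}.
Notation introduced after Appendix A is local to each appendix.
We use the following standard facts.
\begin{enumerate}
\item[(F1)] For $M\ge p$, the singular values of an $M\times p$ matrix of independent uniform signs lie within $C\sqrt p+t$ of $\sqrt M$, except with probability $2e^{-ct^{2}}$.
A matrix with at most $s$ rows and columns, whose entries are independent, centered, and of sub-Gaussian norm $O(1)$, has norm at most $C\sqrt s$, except with probability $e^{-s}$ \cite{Ver}.
\item[(F2)] If $P$ is an orthogonal projection of rank $k$ and $e$ is a uniform sign vector, then $|Pe|^{2}\ge k/2$, except with probability $2e^{-ck}$ (Hanson-Wright inequality \cite{Ver}).
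\item[(F3)] Let $A_{\alpha}$ be matrices with at most $s$ rows and columns, and put $\sigma(A)^{2}=\max\{\|\sum A_{\alpha}A_{\alpha}^{\dagger}\|_{\infty},\|\sum A_{\alpha}^{\dagger}A_{\alpha}\|_{\infty}\}$.
For independent uniform signs or standard normals $\xi_{\alpha}$, we have $\|\sum\xi_{\alpha}A_{\alpha}\|_{\infty}\le t\,\sigma(A)$, except with probability $2se^{-t^{2}/2}$ \cite{Tropp}.
\item[(F4)] A polynomial $f$ of degree at most three in independent uniform signs satisfies $|f|\le t(\E f^{2})^{1/2}$, except with probability $C\exp(-ct^{2/3})$ \cite{OD}.
\end{enumerate}

\section{Measurements that are weak along a subspace}

Let $L$ be a subspace of $\R^{n}$ with $n\le d^{2}$, and let $\Gamma$ be a linear map from $L$ to the real symmetric traceless $d\times d$ matrices.
Suppose that Hermitian matrices $O_{1},\dots,O_{n}$ satisfy
\begin{equation}
\Tr[O_{i}\Gamma(h)]=h_{i}\quad(h\in L),\qquad\|O_{i}\|_{2}\le d. \label{eq:O}
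\end{equation}
Let $\pi$ be the orthogonal projection of the Hermitian matrices onto $\Gamma(L)^{\perp}$.
Take the standard rational orthogonal basis $E_{1},\dots,E_{d^{2}}$ of Hermitian matrices with $\|E_{j}\|_{2}^{2}\in\{1/2,1\}$, and put $Q_{j}=\pi E_{j}$.
With $\eta=d^{-10}$, define the POVM $\Pi_{\Gamma}$ by the elements
\begin{equation}
\frac{I\pm Q_{j}}{4d^{2}}\quad(1\le j\le d^{2}),\qquad\frac{I\pm\eta O_{i}}{4n}\quad(1\le i\le n).
\end{equation}
We call these the strong and the weak settings.
The POVM is IC, because a matrix orthogonal to all $Q_{j}$ equals some $\Gamma(h)$, and the $O_{i}$ determine $h$.
It is rational, and computable in polynomial time, when $L$, $\Gamma$, and the $O_{i}$ are rational.
We measure the number of copies by
\begin{equation}
\nu:=N\eta^{2}/n .
\end{equation}

For any POVM let $F_{\rho}(X)=\sum_{y}\Tr[\Pi_{y}X]^{2}/\Tr[\Pi_{y}\rho]$, with $0/0=0$.
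This is the $\chi^{2}$ divergence of the outcome distribution of $\rho+X$ from that of $\rho$, and so it bounds their relative entropy.
For $\Pi_{\Gamma}$, each weak outcome has probability at least $1/(8n)$, and the strong outcomes do not depend on $h$.
Therefore
\begin{equation}
F_{\rho}(\Gamma(h))\le\eta^{2}|h|^{2}/n. \label{eq:fisher}
\end{equation}
A \emph{slice} is a set
\begin{equation}
K_{\omega}:=\{h\in L:\ \omega+\Gamma(h)\ge0\},\qquad\omega\ge0,\quad\Tr\omega\le2 .
\end{equation}
Every $h\in K_{\omega}$ satisfies $\|\Gamma(h)\|_{1}\le4$.
Replacing $\omega$ by its real part can only enlarge $K_{\omega}$, so we take $\omega$ real when we bound slices.

First, we show that covering all slices gives an estimator for all states.
The selection step is the minimum-distance method of Yatracos \cite{Yat}.

\begin{lemma}\label{lem:upper}
Let $d$ exceed an absolute constant.
Let $\|\cdot\|_{(l)}$ be at most three seminorms on $L$ with $\|\Gamma(h)\|_{1}\le C\sum_{l}\|h\|_{(l)}$ and $\|h\|_{(l)}\le\ell_{l}|h|$.
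Suppose that for each $l$ every slice is covered by $e^{J_{l}}$ sets of $\|\cdot\|_{(l)}$-diameter at most $\varepsilon$.
If $\nu$ and all $J_{l}$ lie in $[1,d^{8}]$, then some estimator for $\Pi_{\Gamma}$ has $CL\ge1-e^{-d}-\sum_{l}e^{-3J_{l}}$ at the threshold
\begin{equation}
C\Big(\varepsilon+\max_{l}\ell_{l}\sqrt{J_{l}/\nu}+1/d\Big).
\end{equation}
\end{lemma}
\textbf{Proof} (Lemma \ref{lem:upper})
Split the data into two halves.
Since $N\ge d^{20}$, Hoeffding's inequality shows that the first half gives all $\Tr[Q_{j}\rho]$ within $Cd^{-15/2}$, except with probability $e^{-d}$.
It then gives $\pi\rho$ within $d^{-6}/2$ in $\|\cdot\|_{2}$.
Choose a state $\rho_{0}$ for which $\pi\rho_{0}$ is closest to this estimate.
Then $\rho=\rho_{0}+\Gamma(h)+E$ for some $h\in L$ and $\|E\|_{2}\le d^{-6}$.
The matrix $\omega=\rho_{0}+d^{-6}I$ is known, and
\begin{equation}
h\in K_{\omega},\qquad\|\omega+\Gamma(h)-\rho\|_{1}\le1/d .
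\end{equation}

Condition on the first half.
To a weak outcome $(i,\pm)$ assign $\pm2n/\eta$ times the $i$th coordinate vector, and to a strong outcome assign $0$.
Let $y$ be the mean of these vectors over the second half, minus $(\Tr[O_{i}\rho_{0}])_{i}$.
By Eq.~(\ref{eq:O}), $|\E y-h|\le\sqrt n\,d\,\|E\|_{2}\le d^{-4}\le\nu^{-1/2}$.
In any unit direction, one vector has second moment $2n/\eta^{2}$ and modulus at most $2n/\eta$.
Bernstein's inequality thus gives, for fixed $t\in\R^{n}$ and $1\le J\le d^{8}$,
\begin{equation}
|\langle t,y-h\rangle|\le C|t|\big(\sqrt{J/\nu}+\eta J/\nu\big)\le C|t|\sqrt{J/\nu}, \label{eq:bern}
\end{equation}
except with probability $e^{-5J}$.

Fix $l$ and choose a point $h^{\alpha}\in K_{\omega}$ in each covering set.
For each pair $\alpha,\beta$ choose $t_{\alpha\beta}\in L$ with $|\langle t_{\alpha\beta},\cdot\rangle|\le\|\cdot\|_{(l)}$ and $\langle t_{\alpha\beta},h^{\alpha}-h^{\beta}\rangle=\|h^{\alpha}-h^{\beta}\|_{(l)}$.
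Then $|t_{\alpha\beta}|\le\ell_{l}$.
By Eq.~(\ref{eq:bern}), all $|\langle t_{\alpha\beta},y-h\rangle|$ are at most $\zeta_{l}=C\ell_{l}\sqrt{J_{l}/\nu}$, except with probability $e^{-3J_{l}}$.
Let $\hat h_{l}$ minimize $\max_{\alpha,\beta}|\langle t_{\alpha\beta},y-\cdot\,\rangle|$ over the chosen points.
The point nearest to $h$ has value at most $\varepsilon+\zeta_{l}$, so $\|\hat h_{l}-h\|_{(l)}\le3\varepsilon+2\zeta_{l}$.
Take any $h'\in L$ that satisfies these bounds for all $l$ in place of $h$, and output a state nearest to $\omega+\Gamma(h')$ in trace norm.
The triangle inequality gives the claim. $\blacksquare$

\medskip
Second, we record a form of Fano's inequality that holds for any POVM.

\begin{lemma}\label{lem:fano}
Let $\mathcal G=-\mathcal G\subset\{\pm1\}^{k}$ contain at least half of all sign vectors.
Let $\rho_{e}$, $e\in\mathcal G$, be states with $\Delta(\rho_{e},\rho_{e'})>2\delta$ whenever $e$ and $e'$ differ in at least $k/4$ places.
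If $F_{\rho}(\rho_{e}-\rho)\le\theta k$ for some state $\rho$ and all $e\in\mathcal G$, then $\Nopt(\Pi,\delta)\ge c/\theta$.
\end{lemma}
\textbf{Proof} (Lemma \ref{lem:fano})
Draw $e$ uniformly from $\mathcal G$.
The set of $e$ for which a fixed estimate succeeds contains no antipodal pair and lies in a Hamming ball of radius $k/4$.
Its probability is at most $q=\min\{1/2,2e^{-k/8}\}$.
Compare the true joint law of $e$ and the data with the law in which the data come from $\rho$.
Their relative entropy is at most $N\theta k$.
If $CL\ge2/3$, data processing shows that it is at least the binary relative entropy of $2/3$ from $q$, which is at least $ck$. $\blacksquare$

\section{Proof of Theorem \ref{thm:gap}}

We use three further lemmas.
Let $u$ be a large integer and set
\begin{equation}
m=u^{700},\quad b=m^{-3/7},\quad a=\sqrt b/u,\quad R=u/a,\quad k=u^{6}bm=u^{406},\quad p=m^{3}+m .
\end{equation}

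First, we choose the sign vectors used in the construction.

\begin{lemma}\label{lem:signs}
There are an absolute constant $\gamma>0$ and a list $\Omega$ of $m^{5}$ vectors $\chi\in\{\pm1\}^{p}$ with the following properties, where $\E_{\Omega}$ is the average over the list.
\begin{enumerate}
\item[(a)] If $\Omega'$ omits at most a fraction $\gamma$ of $\Omega$, then $I/4\le\E_{\Omega}[1_{\Omega'}\chi\chi^{T}]\le2I$.
\item[(b)] For all real $m\times k$ matrices $A_{1},\dots,A_{p}$, we have $\E_{\Omega}\|\sum_{\alpha}\chi_{\alpha}A_{\alpha}\|_{\infty}^{2}\le C\sigma(A)^{2}\log m$.
\end{enumerate}
\end{lemma}
\textbf{Proof} (Lemma \ref{lem:signs})
Draw the vectors independently and uniformly.
By (F1), a fixed sublist with at least $m^{5}/2$ elements violates (a) with probability at most $2e^{-cm^{5}}$.
There are at most $\exp[m^{5}\gamma\log(e/\gamma)]$ sublists to consider, so a small $\gamma$ gives (a) with probability $1-o(1)$.

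If $\sigma(A)=1$, then (F3) gives $\E\exp(\|\sum\chi_{\alpha}A_{\alpha}\|_{\infty}^{2}/4)\le3m$ for uniform $\chi$.
By Markov's inequality, the average in (b) exceeds $4\log(3em)$ with probability at most $e^{-m^{5}}$.
The unit sphere of the norm $\sigma$ has a $1/2$-net of size $5^{mkp}=e^{o(m^{5})}$.
The square root of the average is a seminorm in $A$, so a bound on the net extends to the sphere with a factor two. $\blacksquare$

\medskip
Let $n=m^{4}$ and let $L\subset\R^{n}$ be the space of symmetric tensors of order four.
For $h\in L$ define the $m\times m$ matrix $g$ and the $m\times p$ matrix $H$ by
\begin{equation}
g_{ij}=\sum_{l}h_{ijll},\qquad H=(\,h\ \ g\,),
\end{equation}
where $h$ is read as an $m\times m^{3}$ matrix.
Define
\begin{equation}
\Gamma(h)=\frac{1}{4m^{2}}\bigoplus_{\iota\in[m]^{4}}\begin{pmatrix}h_{\iota}&0\\0&-h_{\iota}\end{pmatrix}
\ \oplus\ \frac{1}{|\Omega|}\bigoplus_{\chi\in\Omega}\begin{pmatrix}0&a(H\chi)^{T}\\ aH\chi&b\,g\end{pmatrix}
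\ \oplus\ \big(-b\Tr g\big). \label{eq:Gamma}
\end{equation}
This matrix is traceless and has size $d\in[m^{6},2m^{6}]$.
Equation (\ref{eq:O}) holds with $O_{\iota}$ equal to $2m^{2}\operatorname{diag}(1,-1)$ on block $\iota$ and zero elsewhere.
The POVM of the theorem is $\Pi_{\Gamma}$.
The Cauchy-Schwarz inequality and Lemma \ref{lem:signs}(a) give
\begin{equation}
\|\Gamma(h)\|_{1}\le C\big(|h|+a\|g\|_{2}+b\|g\|_{1}\big),\qquad\|g\|_{1}\le\sqrt m\,\|g\|_{2}\le m|h| . \label{eq:three}
\end{equation}

Second, we find the structure that positivity imposes on every slice.

\begin{lemma}\label{lem:slice}
For every slice $K_{\omega}$ there is a subspace $W\subset\R^{m\times p}$ with $\dim W<k$ such that every $h\in K_{\omega}$ satisfies
\begin{equation}
H=H^{0}+H^{1}+H^{2},\qquad H^{0}\in W,\quad\|H^{1}\|_{1}\le R,\quad\|H^{2}\|_{2}\le R/\sqrt k . \label{eq:decomp}
\end{equation}
\end{lemma}
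\textbf{Proof} (Lemma \ref{lem:slice})
Write the diagonal block of $\omega$ with label $\chi$ as
$|\Omega|^{-1}\left(\begin{smallmatrix}w_{\chi}&z_{\chi}^{T}\\ z_{\chi}&D_{\chi}\end{smallmatrix}\right)$.
Let $\Omega'$ consist of those $\chi$ with $w_{\chi}+\Tr D_{\chi}\le2/\gamma$.
Since $\Tr\omega\le2$, it omits at most a fraction $\gamma$ of $\Omega$.
Hence $S:=\E_{\Omega}[1_{\Omega'}\chi\chi^{T}]\ge I/4$.

Let $h\in K_{\omega}$ and $x\in\R^{m}$.
Positivity of $\omega$ and of $\omega+\Gamma(h)$ gives
\begin{equation}
(x^{T}z_{\chi})^{2}\le w_{\chi}\,x^{T}D_{\chi}x,\qquad\big(x^{T}(z_{\chi}+aH\chi)\big)^{2}\le w_{\chi}\,x^{T}(D_{\chi}+bg)x .
\end{equation}
For $\chi\in\Omega'$ it follows that $a^{2}(x^{T}H\chi)^{2}\le C\,x^{T}(D_{\chi}+bg_{+})x$, where $g_{+}$ is the positive part of $g$.
Given $B\in\R^{m\times p}$, put $x_{\chi}=BS^{-1}\chi$.
Then $\Tr[B^{T}H]=\E_{\Omega}[1_{\Omega'}x_{\chi}^{T}H\chi]$, and Jensen's inequality gives
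\begin{equation}
a^{2}\Tr[B^{T}H]^{2}\le C\,T(B)+Cb\Tr[g_{+}BS^{-1}B^{T}],\qquad T(B):=\E_{\Omega}[1_{\Omega'}x_{\chi}^{T}D_{\chi}x_{\chi}]. \label{eq:test}
\end{equation}
The form $T$ depends only on $\omega$.
Let $\mathcal B=\{B:\|B\|_{\infty}\le1,\ \|B\|_{2}^{2}\le k\}$.
For $B\in\mathcal B$ the term containing $g_{+}$ is at most a constant, because $b\|g\|_{1}\le\|\Gamma(h)\|_{1}\le4$.

Suppose that $B_{1},\dots,B_{k}\in\mathcal B$ are orthogonal in the Hilbert-Schmidt inner product.
Let $M_{\chi}=\sum_{\alpha}\chi_{\alpha}A_{\alpha}$ be the $m\times k$ matrix with columns $B_{l}S^{-1}\chi$.
We have $\sum A_{\alpha}A_{\alpha}^{T}=\sum_{l}B_{l}S^{-2}B_{l}^{T}\le16kI$.
The matrix $\sum A_{\alpha}^{T}A_{\alpha}$ is the Gram matrix of the $B_{l}S^{-1}$, and by orthogonality it is also at most $16kI$.
Lemma \ref{lem:signs}(b) therefore gives
\begin{equation}
\sum_{l=1}^{k}T(B_{l})=\E_{\Omega}\big[1_{\Omega'}\Tr[D_{\chi}M_{\chi}M_{\chi}^{T}]\big]\le\frac{2}{\gamma}\,\E_{\Omega}\|M_{\chi}\|_{\infty}^{2}\le C_{1}k\log m
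\end{equation}
for an absolute constant $C_{1}$.
So a maximal orthogonal family of elements of $\mathcal B$ with $T(B)>C_{1}\log m$ has fewer than $k$ members.
Let $W$ be its span.
By maximality and Eq.~(\ref{eq:test}),
\begin{equation}
|\Tr[B^{T}H]|\le C\sqrt{\log m}/a\le R\qquad\text{for all }B\in\mathcal B\cap W^{\perp}.
\end{equation}
The set $\mathcal B\cap W^{\perp}$ is the polar of the closed convex set $W+\operatorname{conv}(\{\|\cdot\|_{1}\le1\}\cup\{\|\cdot\|_{2}\le k^{-1/2}\})$.
The bipolar theorem now gives Eq.~(\ref{eq:decomp}). $\blacksquare$

\medskip
Third, we cover the slices in the three seminorms of Eq.~(\ref{eq:three}).

\begin{lemma}\label{lem:cover}
For the seminorms $|h|$, $a\|g\|_{2}$, and $b\|g\|_{1}$, every slice is covered by $e^{J_{1}}$, $e^{J_{2}}$, and $e^{J_{3}}$ sets of diameter $C/u$, respectively, where
\begin{equation}
J_{1}=Cu^{1224}\log m,\qquad J_{2}=Cmu^{4}\log m,\qquad J_{3}=Ck\log m .
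\end{equation}
\end{lemma}
\textbf{Proof} (Lemma \ref{lem:cover})
Restrict Eq.~(\ref{eq:decomp}) to the two groups of columns.
This gives $h=h^{0}+h^{1}+h^{2}$ and $g=g^{0}+g^{1}+g^{2}$ with the same norm bounds, where $h^{0}$ and $g^{0}$ lie in fixed subspaces of dimension less than $k$.
The first summand of Eq.~(\ref{eq:Gamma}) shows that $|h|\le8m^{2}$, so all these terms have norm at most $\mathrm{poly}(m)$.
In each case we approximate within $C/u$ by a polynomial function, of bounded degree, of a few polynomially bounded real parameters.
Rounding the parameters to inverse-polynomial precision then gives a cover with $J=C\log m$ times their number.
Recall that truncating a matrix of trace norm $R$ to rank $q$ changes it by at most $R/\sqrt q$ in $\|\cdot\|_{2}$.

For $|h|$, let $q=u^{6}/b=u^{306}\le k$, so that $R/\sqrt q=1/u$.
Let $P=VV^{T}$ project onto the $q$ leading left singular vectors of $h^{1}$.
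Write $P_{j}$ for $P$ acting on the $j$th tensor index, and $s_{j}$ for the exchange of indices $1$ and $j$.
Then $|(I-P_{1})(h-h^{0})|\le2/u$.
Since $h$ is symmetric, also $|(I-P_{j})(h-s_{j}h^{0})|\le2/u$ for each $j$.
The identity $I=P^{\otimes4}+\sum_{j}P_{1}\cdots P_{j-1}(I-P_{j})$ shows that $h$ is within $8/u$ of
\begin{equation}
P^{\otimes4}h+\sum_{j=1}^{4}P_{1}\cdots P_{j-1}(I-P_{j})s_{j}h^{0}.
\end{equation}
This tensor is determined by $V$, $(V^{T})^{\otimes4}h$, and $h^{0}$, which have at most $mq+q^{4}+k\le3u^{1224}$ parameters.

For $a\|g\|_{2}$, keep $g^{0}$ and the truncation of $g^{1}$ to rank $u^{4}$.
The error is at most $aR(u^{-2}+k^{-1/2})\le2/u$, and there are at most $k+2mu^{4}$ parameters.

For $b\|g\|_{1}$, keep only $g^{0}$.
The error is at most $bR(1+\sqrt{m/k})=u^{2}\sqrt b+1/u\le2/u$. $\blacksquare$

\medskip
Finally, we combine these lemmas with a reduction from tensor PCA.

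\noindent\textbf{Proof} (Theorem \ref{thm:gap})
\emph{Part (i).}
By Eq.~(\ref{eq:three}) we may take $\ell_{1}=1$, $\ell_{2}=a\sqrt m$, and $\ell_{3}=bm$.
The three values of $\ell_{l}^{2}J_{l}$ are $C\log m$ times $u^{1224}$, $u^{1102}$, and $u^{1206}$.
Define $N_{d}$ by $\nu=u^{1227}$.
Lemmas \ref{lem:upper} and \ref{lem:cover} give the threshold $C/u$ with failure probability at most $e^{-u}$.
Since $d\le2u^{4200}$, this proves (i).

\emph{The hard states.}
With the same block structure as in Eq.~(\ref{eq:Gamma}), let
\begin{equation}
\rho_{*}=\frac{I}{4m^{4}}\ \oplus\ \frac{1}{|\Omega|}\bigoplus_{\chi}\begin{pmatrix}1/4&0\\0&0\end{pmatrix}\ \oplus\ \Big(\frac14\Big),\qquad
\rho_{v}=\rho_{*}+\Gamma(v^{\otimes4}),
\end{equation}
where $v\in\{\pm m^{-1/2}\}^{m}$.
Write $v_{\iota}=\pm m^{-2}$ for the entries of $v^{\otimes4}$.
The first and last summands of $\rho_{v}$ are positive semidefinite, and the first gives $\Delta(\rho_{v},\rho_{*})\ge1/4$.
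For $h=v^{\otimes4}$ we have $g=vv^{T}$ and $H\chi=\zeta_{\chi}v$, where $\zeta_{\chi}=\langle(v^{\otimes3},v),\chi\rangle$.
Block $\chi$ of $\rho_{v}$ is thus positive semidefinite exactly when $a^{2}\zeta_{\chi}^{2}\le b/4$, that is, when $|\zeta_{\chi}|\le u/2$.

As a multilinear polynomial in the signs of $v$, $\zeta_{\chi}$ has cubic coefficients of modulus at most $6m^{-3/2}$, linear coefficients of modulus at most $4m^{-1/2}$, and no other terms.
Hence $\E_{v}\zeta_{\chi}^{2}\le22$.
By (F4) and a union bound over $\Omega$, $\rho_{v}$ is a state with probability $1-o(1)$ for uniform $v$.
The distribution in (iii) is that of $\rho_{v}$ conditioned on this event.

\emph{Simulation of the data.}
It suffices to treat $N=\lfloor d^{1/25}N_{d}\rfloor$, for which $\nu\le2u^{1395}$.
Put $\lambda=u^{699}=m^{1-1/700}$, and let $Y$ be either $\lambda v^{\otimes4}+Z$ or $Z$.
With an independent copy $Z'$ of $Z$, form $Y^{\pm}=(Y\pm Z')/\sqrt2$.
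Given $v$, these are independent instances with signal $\lambda/\sqrt2$; this is Gaussian cloning \cite{BBH}.

Draw $N$ settings of $\Pi_{\Gamma}$.
For the strong settings, sample the outcomes from $\rho_{*}$, since they have the same law under every $\rho_{v}$.
For the weak setting $\iota$ we need signs of mean $\eta v_{\iota}$ under $\rho_{v}$, and of mean $0$ under $\rho_{*}$.
With probability $1-o(1)$, each $\iota$ is drawn at most $M=\lceil N/n\rceil$ times.
Take independent standard normals $\xi_{1},\dots,\xi_{M}$ with average $\bar\xi$, and form
\begin{equation}
Y^{+}_{\iota}/\sqrt M+\xi_{t}-\bar\xi,\qquad t=1,\dots,M .
\end{equation}
Given $v$, these are independent normals of variance one.
Their mean is $\lambda v_{\iota}/\sqrt{2M}$ in the planted case and $0$ otherwise.
In the planted case their signs have mean $\beta\operatorname{sgn}v_{\iota}$, with a known $\beta\ge c\lambda/(m^{2}\sqrt M)$.
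Since $\eta^{2}M\le2\nu=o(\lambda^{2})$, we have $\beta\ge\eta/m^{2}$.
Keep each sign with probability $\eta/(m^{2}\beta)$, and otherwise replace it by a fair sign.
Up to $o(1)$ in total variation, this efficient procedure produces $N$ outcomes from $\rho_{v}$ in the planted case and from $\rho_{*}$ otherwise.
Part (iii) follows from Hypothesis \ref{hyp}.

\emph{Part (ii).}
Run an efficient estimator on the simulated data, obtaining $\hat\rho$.
Let $f_{\iota}$ be $\Tr[O_{\iota}\hat\rho]$ clipped to $[-m^{-2},m^{-2}]$, so that $|f|\le1$.
Accept if $\langle f,Y^{-}\rangle>\lambda/10$.
The noise in $Y^{-}$ is independent of $f$, so $Y=Z$ is accepted with probability $o(1)$.
In the planted case, $\Delta(\hat\rho,\rho_{v})\le1/5$ implies
\begin{equation}
\sum_{\iota}|f_{\iota}-v_{\iota}|\le2m^{2}\|\hat\rho-\rho_{v}\|_{1}\le\tfrac45m^{2},\qquad\text{and hence}\qquad\langle f,v^{\otimes4}\rangle\ge\tfrac15 .
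\end{equation}
The test statistic then has conditional mean at least $\lambda/(5\sqrt2)$ and variance at most one.
So the test accepts with probability at least $CL-o(1)$, and Hypothesis \ref{hyp} forces $CL=o(1)$. $\blacksquare$

\section{Proof of Theorem \ref{thm:np}}

First, we study one rectangular block.
For $s\times r$ matrices $U_{1},\dots,U_{p}$ of independent uniform signs and $w\in\R^{p}$, put
\begin{equation}
U(w)=\sum_{\alpha}w_{\alpha}U_{\alpha},\qquad X(w)=\frac{1}{s\sqrt r}\begin{pmatrix}0&U(w)^{T}\\ U(w)&0\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:block}
There is an absolute $c_{0}>0$ such that, for $r\le s$ and $p\le c_{0}rs$, the following hold with probability $1-o(1)$ as $s\to\infty$.
\begin{enumerate}
\item[(a)] For all $w$, $\|X(w)\|_{1}\le C\sqrt{r/s}\,|w|$ and $\|X(w)\|_{2}\ge c|w|/\sqrt s$.
For each coordinate vector $w$, $\|X(w)\|_{1}\ge c\sqrt{r/s}$.
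\item[(b)] At least $3/4$ of all sign vectors $w$ satisfy $\pm X(w)\le C|w|\,(I_{r}/r\oplus I_{s}/s)$.
\item[(c)] For every real $\omega\ge0$ there is a subspace $W\subset\R^{p}$ with $\dim W\le Cs/r$ such that $\omega+X(w)\ge0$ implies $\operatorname{dist}(w,W)\le12\Tr\omega$.
\end{enumerate}
\end{lemma}
\textbf{Proof} (Lemma \ref{lem:block})
By (F1), $\|U(w)\|_{2}/(\sqrt{rs}\,|w|)$ lies in $[1/2,2]$ for all $w\ne0$.
This gives the first two bounds in (a).
For a fixed $w$, (F1) also gives $\|U(w)\|_{\infty}\le C\sqrt s\,|w|$, except with probability $e^{-s}$.
Markov's inequality then gives (b).
The last bound in (a) follows from a union bound and $\|U_{\alpha}\|_{1}\ge\|U_{\alpha}\|_{2}^{2}/\|U_{\alpha}\|_{\infty}$.

For (c), let $k=\lceil C_{1}s/r\rceil$ with a large constant $C_{1}$.
If $k>p$, take $W=\R^{p}$.
Otherwise fix a real projection $Q$ of rank $\lceil s/2\rceil$ and orthonormal vectors $w_{1},\dots,w_{k}$.
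The sum $\Sigma=\sum_{l}\|QU(w_{l})\|_{2}^{2}$ is the squared length of the projection of a sign vector onto a subspace of dimension at least $krs/2$.
By (F2), $\Sigma\ge krs/4$, except with probability $2e^{-ckrs}$.
By the upper bound on $\|U(w)\|_{2}$, the function $\sqrt\Sigma$ is $2\sqrt{krs}$-Lipschitz in $Q$ and in $(w_{1},\dots,w_{k})$, both in operator norm.
Nets of small constant mesh for these have total size $e^{C(s^{2}+kp)}$.
For large $C_{1}$ and small $c_{0}$, a union bound gives $\Sigma\ge krs/16$ for all choices.
Thus for every $Q$ the quadratic form $\|QU(w)\|_{2}^{2}$ has fewer than $k$ eigenvalues below $rs/16$.
If $W$ is the span of the corresponding eigenvectors, then
\begin{equation}
\|QU(w)\|_{2}\ge\tfrac14\sqrt{rs}\,\operatorname{dist}(w,W). \label{eq:inj}
\end{equation}

Let $t=\Tr\omega$, and let $D'$ and $D$ be the diagonal blocks of $\omega$ of sizes $r$ and $s$.
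Choose $Q$ to project onto the $\lceil s/2\rceil$ lowest eigenvectors of $D$, so that $\|QDQ\|_{\infty}\le2t/s$.
In any positive semidefinite matrix with these diagonal blocks, the lower left block is $D^{1/2}KD'^{1/2}$ with $\|K\|_{\infty}\le1$.
Its product with $Q$ has Hilbert-Schmidt norm at most $t\sqrt{2/s}$.
Applying this to $\omega$ and to $\omega+X(w)$ gives $\|QU(w)\|_{2}\le3t\sqrt{rs}$.
Equation (\ref{eq:inj}) completes the proof. $\blacksquare$

\medskip
Second, we need hardness of comparing two $\ell_{1}$ norms, which is the zonotope containment problem.
Its connection with matrix norms \cite{KSA} and amplification by tensor powers \cite{BV,Bha} are known.
We include a short proof of the form that we use.

\begin{lemma}\label{lem:ratio}
Fix $\gamma\in(0,1)$.
For rational matrices $A$ and $A'$ with the same number of columns, $A$ injective, it is NP-hard under randomized reductions to distinguish the cases
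\begin{equation}
\text{\rm YES: }\ |Ax|_{1}\le|A'x|_{1}\text{ for some }x\ne0,\qquad\text{\rm NO: }\ |A'x|_{1}\le\gamma|Ax|_{1}\text{ for all }x .
\end{equation}
The dimensions, and the norms of $A$, $A'$, and the pseudoinverse of $A$, are at most an integer $M$ that is polynomial in the input length.
\end{lemma}
\textbf{Proof} (Lemma \ref{lem:ratio})
Given a graph and $\mu$, it is NP-hard to decide whether its maximum cut $\mu_{*}$ is at least $\mu$ or at most $0.95\mu$ \cite{Has}.
The signed vertex-edge incidence matrix $A'_{0}$ satisfies
\begin{equation}
\max_{|x|=1}|A'_{0}x|_{1}=\max_{e_{i}=\pm1}|A_{0}'^{\,T}e|=2\sqrt{\mu_{*}} .
\end{equation}
A Gaussian matrix $A_{0}$ with $C$ times as many rows as columns, suitably scaled and rounded, satisfies $0.99\le|A_{0}x|_{1}/(2\sqrt\mu\,|x|)\le1$ for all $x\ne0$ with high probability \cite{FLM}.
This proves the lemma for $\gamma=0.99$.
Now take $A=A_{0}^{\otimes t}$ and $A'=A_{0}'^{\,\otimes t}$ for a constant $t$.
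In the YES case, $x^{\otimes t}$ is a witness.
In the NO case, replace the factors $A'_{0}$ by $A_{0}$ one at a time, applying the inequality with the other indices fixed and then summing over them.
This gives the ratio $0.99^{t}$. $\blacksquare$

\medskip
Finally, we turn the ratio into a sample complexity.

\noindent\textbf{Proof} (Theorem \ref{thm:np})
Choose a large integer $K$ and a small $\gamma$, depending only on $\delta$, and take an instance of Lemma \ref{lem:ratio} with $n_{0}$ columns.
Put $r=M^{\lceil10/\epsilon\rceil}$, $s=Kr$, and $p=r^{2}$, and draw $X$ as in Lemma \ref{lem:block}.
Reading $w\in\R^{p}$ as an $r\times r$ matrix, let
$X'(w)=r^{-1/2}\left(\begin{smallmatrix}0&w^{T}\\ w&0\end{smallmatrix}\right)$,
so that $\|X'(w)\|_{1}\le2|w|$.
For $h\in L=\R^{n_{0}\times p}$ define
\begin{equation}
\Gamma(h)=\bigoplus_{j}X\big((Ah)_{j}\big)\ \oplus\ \bigoplus_{j}X'\big((A'h)_{j}\big),
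\end{equation}
where the subscript $j$ selects a row.
Then $n_{0}r\le d\le(K+3)Mr$, and $n=n_{0}p\le d^{2}$.
Lemma \ref{lem:block}(a) gives $\|\Gamma(h)\|_{2}\ge c|h|/(M\sqrt s)\ge|h|/d$ for large $M$.
The pseudoinverse of $\Gamma$ therefore provides matrices $O_{i}$ that satisfy Eq.~(\ref{eq:O}).
We may take $M$ to be a square, so that $\Pi_{\Gamma}$ is rational.

Consider the NO case.
Given a slice $K_{\omega}$, apply Lemma \ref{lem:block}(c) to each diagonal block of $\omega$ in the first direct sum.
Let $W\subset\R^{p}$ be the sum of the resulting subspaces, so that $\dim W\le CKM$.
For $h\in K_{\omega}$, project every row onto $W^{\perp}$ to obtain $h'$.
Then $\sum_{j}|(Ah')_{j}|\le24$.
Apply the NO inequality to $x=h'\xi$ and average over a standard normal $\xi\in\R^{p}$.
This gives $\sum_{j}|(A'h')_{j}|\le24\gamma$, and so
\begin{equation}
\|\Gamma(h')\|_{1}\le C(K^{-1/2}+\gamma)\le c\delta ,
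\end{equation}
with $c$ as small as we wish.
In the norm $\|\Gamma(\cdot)\|_{1}$ the slice has radius at most $4$ and lies within $c\delta$ of a subspace of dimension $CKM^{2}$.
A volume bound gives a cover by sets of diameter $4c\delta$ with $J=O_{\delta}(M^{2})$.
Also $\|\Gamma(h)\|_{1}\le CM^{3/2}|h|$.
By Lemma \ref{lem:upper}, $\Nopt(\Pi_{\Gamma},\delta)\le N$, where $N$ corresponds to $\nu=C_{\delta}M^{5}$.

Consider the YES case.
Scale the witness so that $|Ax|_{1}\le|A'x|_{1}=1$, which implies $|x|\le M$.
Let $\mathcal G$ consist of the $e\in\{\pm1\}^{p}$ that satisfy Lemma \ref{lem:block}(b) and have operator norm at most $C\sqrt r$ as matrices.
By (F1), $\mathcal G$ contains at least half of all sign vectors.
Put $h_{e}=c_{1}xe^{T}/r$.
For $e\in\mathcal G$,
\begin{equation}
\pm\Gamma(h_{e})\le Cc_{1}\Big[\bigoplus_{j}|(Ax)_{j}|\,(I_{r}/r\oplus I_{s}/s)\ \oplus\ \bigoplus_{j}|(A'x)_{j}|\,I_{2r}/r\Big].
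\end{equation}
The right side has trace at most one for a small absolute $c_{1}$.
So there is a state $\rho$ for which all $\rho_{e}=\rho+\Gamma(h_{e})$ are states.
If $e$ and $e'$ differ in at least $p/4$ places, then as matrices
$\|e-e'\|_{1}\ge\|e-e'\|_{2}^{2}/\|e-e'\|_{\infty}\ge cr^{3/2}$.
The blocks $X'$ then give $\Delta(\rho_{e},\rho_{e'})>2\delta_{0}$, for a constant $\delta_{0}$ that does not depend on $K$ or $\gamma$.
By Eq.~(\ref{eq:fisher}) and Lemma \ref{lem:fano}, the threshold $\delta_{0}$ requires $\nu\ge cr^{2}/M^{2}$.
Hence
\begin{equation}
\Nopt(\Pi_{\Gamma},\delta_{0})/N\ge cr^{2}/(C_{\delta}M^{7})>d^{2-\epsilon}
\end{equation}
for large $M$, because $d^{2-\epsilon}=O_{\delta}(r^{2}/M^{8})$. $\blacksquare$

\section{Proof of Theorem \ref{thm:gain}}

First, we express $\kappa$ through the Fisher information.
For $\tau>0$, let $H(Y)$ be the Hermitian solution of $Y=(\tau H+H\tau)/2$, which is the maximizer in Eq.~(\ref{eq:bures}).
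Since $\Tr[H(Y)Y]=\|Y\|_{\tau}^{2}$, we have
\begin{equation}
\|Y\|_{\tau}^{2}/\|H(Y)\|_{\infty}\ \le\ \|Y\|_{1}\ \le\ \|H(Y)\|_{\infty}. \label{eq:holder}
\end{equation}

\begin{lemma}\label{lem:dual}
There are states $\rho,\tau>0$ and a number $t$ with $t^{2}\ge\kappa/22$ such that every $F_{\rho}$-orthonormal basis $\{Y_{i}\}$ of the traceless Hermitian matrices satisfies
\begin{equation}
\sum_{i}\|Y_{i}\|_{\tau}^{2}=t^{2},\qquad\sum_{i}H(Y_{i})^{2}=t^{2}I. \label{eq:balance}
\end{equation}
\end{lemma}
\textbf{Proof} (Lemma \ref{lem:dual})
The expression in Eq.~(\ref{eq:kappa}) is convex in $(\tau,D)$ and linear in the state, which ranges over a compact convex set.
The minimax theorem lets us exchange the infimum and the maximum.
Let $\rho$ be the average of a maximizing state and $I/d$, and put $p_{y}=\Tr[\Pi_{y}\rho]$.
Then $\sum_{y}p_{y}\|D_{y}\|_{\tau'}^{2}\ge\kappa/2$ for every dual frame $D$ and every state $\tau'>0$.

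Let $\tau$ minimize $\sum_{i}\|Y_{i}\|_{\tau}^{2}$, and call the minimum $t^{2}$.
The sum diverges as $\tau$ becomes singular, so the minimum is interior.
Its gradient is $-\sum_{i}H(Y_{i})^{2}$, which must be a multiple of $I$.
Taking the trace against $\tau$ gives Eq.~(\ref{eq:balance}).

Adding $Y_{0}=\rho$ gives an $F_{\rho}$-orthonormal basis of all Hermitian matrices.
Thus $D_{y}=\sum_{i\ge0}Y_{i}\Tr[\Pi_{y}Y_{i}]/p_{y}$ is a dual frame.
With $\tau'=(\tau+\rho)/2$ and $\|\rho\|_{\rho}=1$ we obtain
\begin{equation}
\kappa/2\le\sum_{y}p_{y}\|D_{y}\|_{\tau'}^{2}=\sum_{i\ge0}\|Y_{i}\|_{\tau'}^{2}\le2(1+t^{2}).
\end{equation}
A traceless $Y$ with eigenvalues $\pm1/d$ and at most one zero eigenvalue has $\|Y\|_{1}\ge2/3$ and $F_{\rho}(Y)\le2$.
So $t^{2}\ge2/9$, and $\kappa\le22t^{2}$. $\blacksquare$

\medskip
Second, we give a criterion for a family of perturbations to fit inside the state space.

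\begin{lemma}\label{lem:fit}
Let $Y_{1},\dots,Y_{k}$ be traceless and $F_{\rho}$-orthonormal, with $\|Y\|_{\tau}^{2}\ge\lambda F_{\rho}(Y)$ on their span.
Put $G_{e}=\sum_{i}e_{i}Y_{i}$.
Suppose that for some state $\sigma$, at least half of the sign vectors $e$ satisfy $\|H(G_{e})\|_{\infty}\le\beta$ and $\pm G_{e}\le\gamma\sigma$.
If $20\delta\beta\gamma\le\lambda k$, then $\Nopt\ge c(\lambda k)^{2}/(\delta\beta)^{2}$.
\end{lemma}
\textbf{Proof} (Lemma \ref{lem:fit})
Put $z=10\delta\beta/(\lambda k)$.
Since $z\gamma\le1/2$, the matrices $\rho_{e}=(\rho+\sigma)/2+zG_{e}$ are states for these $e$.
If two of the vectors differ in at least $k/4$ places, then $F_{\rho}(G_{e}-G_{e'})\ge k$.
Equation (\ref{eq:holder}) gives $\Delta(\rho_{e},\rho_{e'})\ge z\lambda k/(4\beta)>2\delta$.
Apply Lemma \ref{lem:fano} at the state $(\rho+\sigma)/2$ with $\theta=2z^{2}$. $\blacksquare$

\medskip
\noindent\textbf{Proof} (Theorem \ref{thm:gain})
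\emph{Upper bound in (i).}
Solve the semidefinite program (\ref{eq:kappa}) within a factor $4/3$, and let $\bar D$ be the mean of $D_{y}$ over the outcomes.
It is unbiased, so for the computed $\tau$ we have $\E\|\bar D-\rho\|_{\tau}^{2}\le4\kappa/(3N)$ for every true state $\rho$.
A state nearest to $\bar D$ in trace norm has error at most $\|\bar D-\rho\|_{1}\le\|\bar D-\rho\|_{\tau}$.
Markov's inequality gives the bound.

\emph{Lower bound in (i).}
Take $\rho$, $\tau$, $t$ from Lemma \ref{lem:dual}, and let $\Lambda=C\log(2d)$ with $C$ large.
Let $P$ project onto the $r$ leading eigenvectors of $\tau$, where $r=\min\{d,\lfloor400\delta^{2}\Lambda^{4}d\rfloor\}$.
Let $V_{1}$ be the space of traceless $Y$ with $PY=0$.
Let $V_{2}$ be its $F_{\rho}$-orthogonal complement among the traceless matrices, so that $\dim V_{2}\le2rd$.
On one of these spaces, the eigenvalues $\lambda_{1}\ge\lambda_{2}\ge\cdots$ of $\|\cdot\|_{\tau}^{2}$ relative to $F_{\rho}$ sum to at least $t^{2}/2$.
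Comparison with the harmonic series gives a $k_{0}$ with $k_{0}\lambda_{k_{0}}\ge t^{2}/\Lambda$.
Hence $V_{1}$ or $V_{2}$ has a subspace $V$ of dimension $k_{0}$ on which
\begin{equation}
\|Y\|_{\tau}^{2}\ge\lambda F_{\rho}(Y),\qquad\lambda:=t^{2}/(\Lambda k_{0}).
\end{equation}

Suppose that $V\subset V_{1}$, which implies $r<d$.
Use an orthonormal basis of $V$ in Lemma \ref{lem:fit}.
By Eq.~(\ref{eq:balance}) and (F3) we may take $\beta=t\sqrt\Lambda$.
Both $G_{e}$ and $H(G_{e})$ are supported on the range of $I-P$.
With $\tau_{1}=(I-P)\tau$, this gives $|\langle\psi,G_{e}\psi\rangle|\le\beta|\tau_{1}\psi||\psi|$ for every vector $\psi$.
Therefore
\begin{equation}
\pm G_{e}\le\frac{\beta}{2}\big(\tau_{1}^{2}/\theta+\theta I\big)\qquad\text{for every }\theta>0 .
\end{equation}
Since $\Tr\tau_{1}^{2}\le1/(r+1)$, optimizing $\theta$ allows $\gamma=\beta\sqrt{d/(r+1)}\le\beta/(20\delta\Lambda^{2})$.
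The condition of Lemma \ref{lem:fit} holds, and
\begin{equation}
\Nopt\ge ct^{2}/(\delta^{2}\Lambda^{3}). \label{eq:case1}
\end{equation}

Suppose that $V\subset V_{2}$, so that $k_{0}\le800\delta^{2}\Lambda^{4}d^{2}$.
Each vector of a uniformly random orthonormal basis of $V$ is distributed as a normalized standard normal vector.
Such a normal vector has length at least $\sqrt{k_{0}}/10$, except with probability $1/(4k_{0})$.
By Eq.~(\ref{eq:balance}), (F3), and a union bound, some orthonormal basis of $V$ satisfies
\begin{equation}
\|H(Y_{i})\|_{\infty}\le\beta_{0}:=t\sqrt{\Lambda/k_{0}}=\Lambda\sqrt\lambda\qquad\text{for all }i .
\end{equation}
Keep $k=\min\{k_{0},\lfloor(400\delta^{2}\Lambda^{5})^{-1}\rfloor\}$ of its vectors.
By (F3) we may take $\beta=\beta_{0}\sqrt{k\Lambda}$.
Since $\pm G_{e}\le\sum_{i}(Y_{i}^{2})^{1/2}$, Eq.~(\ref{eq:holder}) allows $\gamma=k\beta_{0}$.
If $k\ge1$, Lemma \ref{lem:fit} applies and gives $\Nopt\ge c\lambda k/(\delta^{2}\Lambda^{3})$.

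If $k=0$, put $Y=Y_{1}/\|Y_{1}\|_{1}$ and use the two states $(\rho+(Y^{2})^{1/2})/2\pm3\delta Y$ in Lemma \ref{lem:fano}.
Equation (\ref{eq:holder}) gives $\|Y_{1}\|_{1}\ge\sqrt\lambda/\Lambda$, so the same bound holds with $k$ replaced by $1$.
In either event,
\begin{equation}
\Nopt\ge\frac{ct^{2}}{\delta^{2}\Lambda^{4}}\,\frac{\max\{k,1\}}{k_{0}}
\ge\frac{ct^{2}}{\delta^{2}\Lambda^{4}}\min\Big\{1,\frac{1}{\delta^{4}d^{2}\Lambda^{9}}\Big\}.
\end{equation}
Together with Eq.~(\ref{eq:case1}) and $t^{2}\ge\kappa/22$, this proves (i).

\emph{Part (ii).}
If $d\delta^{2}$ is below a large constant, the claim follows from (i).
Otherwise take $\Gamma=X$ from Lemma \ref{lem:block}, with $r=\lfloor c_{1}\delta^{2}d\rfloor$ for a small constant $c_{1}$, $s=d-r$, and $n=p=\lfloor c_{0}rs\rfloor$.
Put $\ell=C\sqrt{r/s}$, which is a small multiple of $\delta$.
In the norm $\|X(\cdot)\|_{1}\le\ell|\cdot|$, every slice has radius at most $4$ and lies within $24\ell$ of a subspace of dimension $C/\delta^{2}$.
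Lemma \ref{lem:upper} with $J=C\delta^{-2}\log(1/\delta)$ gives
\begin{equation}
\Nopt\le C(n/\eta^{2})\,\ell^{2}\delta^{-4}\log d . \label{eq:sharp}
\end{equation}

For any $\tau$ and dual frame $D$, put $p_{y}=\Tr\Pi_{y}/d$.
The map $X$ is the composition of $w\mapsto(\Tr[\Pi_{y}X(w)]/\sqrt{p_{y}})_{y}$ and $f\mapsto\sum_{y}\sqrt{p_{y}}f_{y}D_{y}$.
The first has squared operator norm at most $\eta^{2}/n$, by Eq.~(\ref{eq:fisher}).
The second has squared Hilbert-Schmidt norm $\sum_{y}p_{y}\|D_{y}\|_{\tau}^{2}$ with respect to $\|\cdot\|_{\tau}$.
The squared Hilbert-Schmidt norm of $X$ is at least $cp\ell^{2}$, by Lemma \ref{lem:block}(a) and Eq.~(\ref{eq:bures}).
Hence $\kappa\ge c(n/\eta^{2})p\ell^{2}$.
Since $p\ge c\delta^{2}d^{2}$, comparison with Eq.~(\ref{eq:sharp}) proves (ii).

\emph{Part (iii).}
Lemmas \ref{lem:dual} and \ref{lem:fit} hold with the same proofs for diagonal matrices.
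Repeat the argument leading to Eq.~(\ref{eq:case1}) with $P=0$.
Now $G_{e}=\tau H(G_{e})$, so $\pm G_{e}\le\beta\tau$ and we may take $\gamma=\beta$.
The condition of Lemma \ref{lem:fit} becomes $20\delta\Lambda^{2}\le1$, and Eq.~(\ref{eq:case1}) follows. $\blacksquare$

\end{document}
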